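# RANK-FREE HYPERSPECTRAL SUPER-RESOLUTION: NEAR-BAYES-OPTIMAL FUSION IN THE NOISELESS GAUSSIAN TUCKER MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery theorems for Tucker-based hyperspectral super-resolution require small multilinear ranks, and the algorithms truncate the scene to such ranks. We study scenes of full rank, for which exact recovery is impossible. The scene has a standard Gaussian core and unknown invertible factors of arbitrary conditioning, and the observations are noiseless. We give a fusion algorithm with no rank or other tuning parameter. Consider large $I\times I$ images, a fixed downsampling ratio $d\ge2$, and $K_M$ multispectral bands with $3\le K_M\le\sqrt I$. The mean squared error of the algorithm is then at most $1+C(d)/K_M$ times that of the Bayes estimator that knows the factors. This factor is $1+(1+o(1))/(dK_M)$ as $K_M\to\infty$, and no estimator can guarantee less than $1+1/(dK_M)$. In contrast, truncation to recoverable ranks can lose an unbounded factor. For pansharpening of square images, no estimator guarantees any finite factor.

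## 1. INTRODUCTION

A hyperspectral image (HSI) has many bands and coarse pixels, while a multispectral image (MSI) has fine pixels and few bands. Hyperspectral super-resolution (HSR) combines an HSI and an MSI of one scene into a super-resolution image (SRI) that has the resolution of both.

Most of the theory of HSR identifies low-rank models under which the two images determine the SRI. Such results exist for the canonical polyadic model [1], the Tucker model [2] and block-term models [3, 4]. An error bound for structured matrix factorization is given in [5]. For the Tucker model, the algorithm SCOTT is exact under rank conditions, and the SRI is not determined once both its spectral rank and a spatial rank exceed the resolution of the degraded images [2].

Prévost, Chainais and Boyer [6] proposed a variant of SCOTT designed to use the low-resolution information in both images. Their work leaves three difficulties. The ranks are limited by the sensors, so the images are cut into blocks. The ranks are tuned against the true SRI. Finally, the statistical efficiency of the fusion is left open. These difficulties lead to one question: how well can a scene be fused when its ranks are not small?

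We answer it for noiseless observations of a Tucker tensor with a standard Gaussian core. The benchmark is the Bayes estimator that is given the true factors, which no method can outperform in this model. For large square images with invertible factors, a fixed ratio $d\ge 2$ and $3\le K_M\le\sqrt I$, we show that one pair of images suffices to come within a factor $1+O(1/K_M)$ of this oracle, uniformly over the factors. The leading term of the excess, $1/(dK_M)$, is the smallest possible as $K_M\to\infty$. Theorem 3.2 also covers rectangular and rank-deficient scenes, under conditions on their format. The resulting relative error is the *product* of a spatial loss and a spectral loss. With one band and a square HSI, no estimator stays within any finite factor of the oracle.

Several ingredients are known. The model is the tensor normal distribution [7], whose matrix version was used for imputation in [8]. Gaussian priors for fusion appear in [9]. Our estimator is a Boolean sum of projectors [10], and it has the same form as area-to-point regression kriging [11]. Its spatial weights come from the tensor normal maximum likelihood estimator, studied in [12, 13, 14]. Our contribution is the uniform comparison with the oracle, together with its sharp constant and its failure for pansharpening. We know of no earlier guarantee of this kind for HSR.

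Section 2 presents the model and the algorithm. Section 3 contains the upper and lower bounds. Section 4 proves the random matrix estimates used in the upper bound.

**Notation.** We write $\boxtimes$ for the Kronecker product, $\bullet_a$ for the mode-$a$ product, and $[\![\mathcal G;U_1,U_2,U_3]\!]=\mathcal G\bullet_1U_1\bullet_2U_2\bullet_3U_3$. The rows of the unfolding $Y^{(a)}$ are the mode-$a$ fibres of $\mathcal Y$, so that $Y^{(3)}=(U_2\boxtimes U_1)G^{(3)}U_3^{\mathsf T}$ for this tensor. The spectral norm is $\|\cdot\|$, the $j$th largest singular value is $\sigma_j$, and the pseudoinverse is marked by $\dagger$. A standard Gaussian array has independent $\mathcal N(0,1)$ entries.

## 2. HYPERSPECTRAL SUPER-RESOLUTION WITHOUT TRUNCATION

### 2.1. Problem statement and observation model

The SRI $\mathcal Y\in\mathbb R^{I\times J\times K}$ is observed through

$$\mathcal Y_H=\mathcal Y\bullet_1P_1\bullet_2P_2,\qquad \mathcal Y_M=\mathcal Y\bullet_3P_3. \tag{1}$$

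The matrices $P_1,P_2,P_3$ have full row rank, with $I_H<I$, $J_H<J$ and $K_M<K$ rows respectively. We write

$$\mathcal Y=[\![\mathcal G;U_1,U_2,U_3]\!],\qquad r_a=\operatorname{rank}(P_aU_a), \tag{2}$$

where $U_a$ has full column rank $R_a$. Except in Section 3.1, the core $\mathcal G$ is standard Gaussian. The factors are deterministic and unknown. They need not be orthonormal, so the correlations along rows, columns and bands are arbitrary. When they are invertible, $(R_1,R_2,R_3)=(I,J,K)$ and $(r_1,r_2,r_3)=(I_H,J_H,K_M)$.

Multiplying $U_a$ on the right by an orthogonal matrix does not change the law of $\mathcal Y$. We may therefore assume that

$$U_a=[U_a^o,\;U_a^h],\qquad P_aU_a^h=0, \tag{3}$$

where $P_aU_a^o$ has full column rank $r_a$. The labels $o$ (observed) and $h$ (hidden) also index the blocks of matrices and tensors. Let $\varepsilon_a=\|U_a^h\|_F^2/\|U_a\|_F^2$ be the fraction of energy lost in mode $a$.

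Given the factors, the MSI reveals $\mathcal G_{\cdot\cdot o}$ and the HSI reveals $\mathcal G_{oo\cdot}$. The conditional mean of $\mathcal Y$ sets the three remaining blocks $\mathcal G_{hoh},\mathcal G_{ohh},\mathcal G_{hhh}$ to zero. Its mean squared error is

$$\mathrm{mmse}=\varepsilon_3\big[\varepsilon_1(1-\varepsilon_2)+(1-\varepsilon_1)\varepsilon_2+\varepsilon_1\varepsilon_2\big]\,\mathbb E\|\mathcal Y\|_F^2. \tag{4}$$

The aim is to approach (4) without knowing the factors.

### 2.2. Truncated Tucker algorithms and their limitations

SCOTT [2] estimates three bases by truncated SVDs and then fits the core by least squares. This fit is unique only if the chosen spectral rank is at most $K_M$, or the chosen spatial ranks are at most $(I_H,J_H)$.

The algorithm of [6] replaces the spatial basis $U_M$ of the MSI by $U_M(P_1U_M)^\dagger U_H$, where $U_H$ comes from the HSI, and treats the other modes likewise. When the square matrices such as $(P_1U_M)^\dagger U_H$ are invertible, the three subspaces are unchanged, so the output is that of SCOTT with the same ranks. The block algorithms of [2, 6] impose spectral rank at most $K_M$ on each block.

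The next result applies to all these methods, provided that each block holds more than $K_M$ HSI pixels. It allows the ranks and blocks to be chosen using the true SRI.

Let $\mathbb T$ be the set of tensors with at least one of the following properties:

- the mode-1 rank is at most $I_H$;
- for some $b\ge1$ with $b^2K_M<I_HJ_H$, the spectral rank is at most $K_M$ on each block of some $b\times b$ spatial partition.

**Proposition 2.1.** *Assume that $I_H<J_HK_M$. Fix invertible factors as in (3), and let $\mathcal Y$ have the factors $U_a(\eta)=[U_a^o,\eta U_a^h]$. As $\eta\to0$, we have $\mathrm{mmse}=O(\eta^4)$, whereas*

$$\liminf_{\eta\to0}\;\eta^{-2}\,\mathbb E\inf_{\mathcal T\in\mathbb T}\|\mathcal Y-\mathcal T\|_F^2>0 .$$

*Proof.* The first claim follows from (4). For $0<\eta\le1$, the distance from $\mathcal Y$ to the tensors of mode-1 rank at most $I_H$ is at least

$$\sigma_{I_H+1}(Y^{(1)})\ge\eta\,\sigma_{\min}(U_1)\,\sigma_{I_H+1}\big((U_3(\eta)\boxtimes U_2(\eta))G^{(1)}\big).$$

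At $\eta=0$, the last matrix almost surely has rank $\min(I,J_HK_M)>I_H$. The distance divided by $\eta$ therefore has a positive lower limit.

In a $b\times b$ partition, some group of rows of $U_1(0)$ has rank at least $I_H/b$, and some group of rows of $U_2(0)$ has rank at least $J_H/b$. The same argument applies to $\sigma_{K_M+1}$ of the third unfolding of this block, because $\min(K,I_HJ_H/b^2)>K_M$. There are finitely many partitions, so Fatou's lemma gives the result. □

### 2.3. Proposed approach

The matrix $U_M(P_1U_M)^\dagger$ of [6] lifts low-resolution vectors to high resolution. We keep this idea and change it in two ways. The lifting is applied to the data instead of a basis. It is also built from an untruncated, non-orthogonal estimate of the factor.

For a tensor $\mathcal C$ and a triple $S=(S_1,S_2,S_3)$ of positive definite matrices of determinant one, put

$$f_{\mathcal C}(S)=\operatorname{vec}\{\mathcal C\}^{\mathsf T}(S_3\boxtimes S_2\boxtimes S_1)^{-1}\operatorname{vec}\{\mathcal C\}.$$

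Up to scale, its minimizer is the tensor normal maximum likelihood estimator.

**Algorithm 1: Rank-free fusion**

**input:** $\mathcal Y_M,\mathcal Y_H,P_1,P_2$  **output:** $\widehat{\mathcal Y}$

1. $Q_a\leftarrow$ an orthonormal basis of the span of the mode-$a$ fibres of $\mathcal Y_M$, and $\mathcal C\leftarrow[\![\mathcal Y_M;Q_1^{\mathsf T},Q_2^{\mathsf T},Q_3^{\mathsf T}]\!]$.
2. $S\leftarrow\operatorname{argmin}f_{\mathcal C}$ (identity matrices if there is no unique minimizer).
3. $\widehat U_a\leftarrow Q_aS_a^{1/2}$ and $L_a\leftarrow\widehat U_a(P_a\widehat U_a)^\dagger$, for $a=1,2$.
4. $\mathcal Y_0\leftarrow\mathcal Y_M\bullet_1P_1\bullet_2P_2$, and $L_3\leftarrow$ a minimizer over $L\in\mathbb R^{K\times K_M}$ of
$$\big\|(\mathcal Y_H-\mathcal Y_0\bullet_3L)\bullet_1(P_1\widehat U_1)^\dagger\bullet_2(P_2\widehat U_2)^\dagger\big\|_F .$$
5. $\widehat{\mathcal Y}\leftarrow\mathcal Y_M\bullet_3L_3+(\mathcal Y_H-\mathcal Y_0\bullet_3L_3)\bullet_1L_1\bullet_2L_2$.

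The algorithm does not use $P_3$. Step 2 is a geodesically convex problem, usually solved by the flip-flop iteration [13], at a cost of $O(IJK_M(I+J+K_M))$ flops per sweep. Our results concern the exact minimizer, and we do not bound the number of sweeps. The other steps are linear algebra.

Substituting (1) into Step 5 gives

$$\mathcal Y-\widehat{\mathcal Y}=\mathcal D-\mathcal D\bullet_1L_1P_1\bullet_2L_2P_2,\qquad \mathcal D=\mathcal Y\bullet_3(\mathrm{Id}-L_3P_3). \tag{5}$$

The error is thus the spatial residual of the spectral residual.

## 3. RECOVERY GUARANTEES

### 3.1. Deterministic recovery

Algorithm 1 is exact under the conditions of [2, Theorem V.1], which include those of [6], without being given the ranks.

**Theorem 3.1.** *Let $\mathcal Y$ be as in (2), with any core. Assume that $Y_M^{(1)},Y_M^{(2)},Y_H^{(3)}$ have ranks $R_1,R_2,R_3$. If $(r_1,r_2)=(R_1,R_2)$ or $r_3=R_3$, then $\widehat{\mathcal Y}=\mathcal Y$.*

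*Proof.* For $a=1,2$, the matrices $\widehat U_a$ and $U_a$ have the same range. In the first case $L_aP_aU_a=U_a$, so (5) vanishes.

In the second case, $L=U_3(P_3U_3)^\dagger$ gives the value zero in Step 4. Since $(P_a\widehat U_a)^\dagger$ is injective on the range of $P_aU_a$, every minimizer satisfies $\mathcal Y_H\bullet_3(\mathrm{Id}-L_3P_3)=0$. The spectral fibres of $\mathcal Y_H$ span the range of $U_3$, hence $\mathcal D=0$. □

### 3.2. Near-optimal recovery for a Gaussian core

Put $n=\max(R_1,R_2)$ and $k=r_3$. Fix $\delta\in(0,1/2]$ and assume that, for $a=1,2$,

$$R_a\ge\delta n,\qquad \delta R_a\le r_a\le(1-\delta)R_a,\qquad (2+\delta)\frac{n}{R_a}\le k\le\frac{\sqrt n}{\delta}. \tag{A}$$

These conditions involve only dimensions. They allow $k=3$ when $R_1=R_2$, and they put no upper bound on $R_3$. From now on, $c$ and $C$ denote positive constants that depend only on $\delta$.

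**Theorem 3.2.** *Let the core be standard Gaussian. Assume (A) and $n\ge n_0(\delta)$. Then, for all such factors and degradation matrices,*

$$\mathbb E\|\widehat{\mathcal Y}-\mathcal Y\|_F^2\le\Big(1+\frac Ck\Big)\mathrm{mmse}. \tag{6}$$

*Moreover, with $\gamma=\max(r_1/R_2,\;r_2/R_1)$,*

$$\mathbb E\|\widehat{\mathcal Y}-\mathcal Y\|_F^2\le\Big(1+\frac{\gamma+o(1)}k\Big)\mathrm{mmse}, \tag{7}$$

*where $o(1)$ depends only on $\delta$ and $k$, and tends to zero as $k\to\infty$.*

The proof reduces the error to quantities that do not involve the factors. Let $\mathcal M=\mathcal G_{\cdot\cdot o}$, a standard Gaussian $R_1\times R_2\times k$ tensor, and let $\widehat S$ minimize $f_{\mathcal M}$. For $a=1,2$, define

$$A_a=(\widehat S_a)_{oo},\quad B_a=(\widehat S_a)_{ho}A_a^{-1},\quad \Pi_a=\begin{bmatrix}\mathrm{Id}&0\\B_a&0\end{bmatrix},\quad \rho_a=\frac{\|B_a\|_F^2}{R_a-r_a}.$$

With $X$ the third unfolding of $\mathcal G_{ooo}$, define

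$$\Omega=(A_2\boxtimes A_1)^{-1},\qquad\Psi=(X^{\mathsf T}\Omega X)^{-1}X^{\mathsf T}\Omega .$$

Call a random variable *tame* if, for every $s\ge 1$, its $L^s$ norm is at most $C(\delta,s)$ whenever (A) holds and $n\ge n_0(\delta,s)$. Sums and products of tame variables are tame. The following proposition is proved in Section 4.

**Proposition 3.3.** *Under (A) and for large $n$, the minimizer $\widehat S$ almost surely exists and is unique. The variables $\|\Pi_a\|$, $k\rho_a$ and $n\|\Psi\|$ are tame. As $k\to\infty$, uniformly under (A),*

$$\mathbb E\rho_1\le(1+o(1))\frac{r_1}{R_2k},\qquad \mathbb E\rho_2\le(1+o(1))\frac{r_2}{R_1k}. \tag{8}$$

*Proof of Theorem 3.2.* We first express the liftings in terms of the core. The unfoldings of $\mathcal M$ almost surely have full column rank. Hence $\mathcal C=[\![\mathcal M;T_1,T_2,T_3]\!]$ with invertible matrices $T_a$, and $Q_aT_a=U_a$ for $a=1,2$. A change of variables in $f_{\mathcal C}$ shows that $S_a$ is proportional to $T_a\widehat S_aT_a^{\mathsf T}$. So $\widehat U_a\widehat U_a^{\mathsf T}$ is proportional to $U_a\widehat S_aU_a^{\mathsf T}$.

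Put $F=P_aU_a^o$. Then $P_a\widehat U_a\widehat U_a^{\mathsf T}P_a^{\mathsf T}$ is proportional to $FA_aF^{\mathsf T}$, whose pseudoinverse is $F^{\dagger\mathsf T}A_a^{-1}F^\dagger$. It follows that

$$L_aP_aU_a=U_a\Pi_a,\qquad \|(P_a\widehat U_a)^\dagger Fv\|^2\propto v^{\mathsf T}A_a^{-1}v. \tag{9}$$

Let $M,H,H_o$ be the third unfoldings of $\mathcal M,\mathcal G_{\cdot\cdot h},\mathcal G_{ooh}$. Then

$$D^{(3)}=(U_2\boxtimes U_1)(M\Lambda+HU_3^{h\mathsf T}),\qquad\Lambda=(U_3^o-L_3P_3U_3^o)^{\mathsf T}.$$

Since $P_3U_3^o$ is injective, $\Lambda$ ranges over all $k\times K$ matrices as $L_3$ varies. By (9), Step 4 minimizes $\|\Omega^{1/2}(X\Lambda+H_oU_3^{h\mathsf T})\|_F$. Thus $\Lambda=-\Psi H_oU_3^{h\mathsf T}$, and (5) becomes

$$Y^{(3)}-\widehat Y^{(3)}=(U_2\boxtimes U_1)\,Z\,U_3^{h\mathsf T},\qquad Z=(\mathrm{Id}-\Pi_2\boxtimes\Pi_1)(H-M\Psi H_o). \tag{10}$$

Next we compute the covariance of $Z$. Given $\mathcal M$, its columns are independent, centred and identically distributed. View one column $z$, and the corresponding column $w$ of $H$, as $R_1\times R_2$ matrices. Then $z_{oo}=0$ and

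$$z_{ho}=w_{ho}-B_1w_{oo}-e_{ho},\quad z_{oh}=w_{oh}-w_{oo}B_2^{\mathsf T}-e_{oh},\quad z_{hh}=w_{hh}-B_1w_{oo}B_2^{\mathsf T}-e_{hh},$$

where $\operatorname{vec}\{e\}=(\mathrm{Id}-\Pi_2\boxtimes\Pi_1)M\Psi\operatorname{vec}\{w_{oo}\}$. The variable $\|M\|_F^2/(n^2k)$ is tame, so Proposition 3.3 gives

$$\mathbb E\|e\|_F^2\le\mathbb E\big[(1+\|\Pi_1\|\|\Pi_2\|)^2\|M\|_F^2\|\Psi\|^2\big]\le Ck .$$

Apply to mode 1 or mode 2 of the core a signed permutation that preserves the groups $o$ and $h$. This preserves the law of the core and applies the same signed permutation to $z$. The entries of $z$ are therefore uncorrelated, with constant variances $v_{ho},v_{oh},v_{hh}$ on the three blocks. By (10),

$$\mathbb E\|\widehat{\mathcal Y}-\mathcal Y\|_F^2=\varepsilon_3\big[v_{ho}\varepsilon_1(1-\varepsilon_2)+v_{oh}(1-\varepsilon_1)\varepsilon_2+v_{hh}\varepsilon_1\varepsilon_2\big]\mathbb E\|\mathcal Y\|_F^2 .$$

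Comparing with (4), the error is at most $v\cdot\mathrm{mmse}$, where $v$ is the largest of the three variances.

Each block has at least $cn^2$ entries, and $w_{ho},w_{oh},w_{hh}$ are independent of $(\mathcal M,w_{oo})$. Hence

$$v\le1+\Big(\max\{\mathbb E\rho_1,\mathbb E\rho_2,\mathbb E\rho_1\rho_2\}^{1/2}+C\sqrt k/n\Big)^2 .$$

We have $\mathbb E\rho_a\le C/k$, $\mathbb E\rho_1\rho_2\le C/k^2$ and $\sqrt k/n\le Ck^{-3/2}$. This proves (6), and (8) gives (7). □

### 3.3. Optimality and pansharpening

An estimator $\widetilde{\mathcal Y}$ is any measurable function of the two images. It may depend on $P_1,P_2,P_3$. Define

$$\operatorname{ratio}(\widetilde{\mathcal Y})=\sup_{U_1,U_2,U_3\text{ invertible}}\frac{\mathbb E\|\widetilde{\mathcal Y}-\mathcal Y\|_F^2}{\mathrm{mmse}} .$$

**Theorem 3.4.** *For all degradation matrices as in (1), every estimator satisfies*

$$\operatorname{ratio}(\widetilde{\mathcal Y})\ge1+\frac{\max(I_H/J,\;J_H/I)}{K_M}. \tag{11}$$

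*If $K_M=1$ and $I_H=J_H$, then $\operatorname{ratio}(\widetilde{\mathcal Y})=\infty$.*

*Proof.* We place a prior on the factors. Let $E_a$ be an orthonormal basis of $\ker P_a$. Let $\Theta_1,\Theta_2$ have independent $\mathcal N(0,\tau^2)$ entries, and for $\eta>0$ set

$$U_1=[P_1^\dagger+E_1\Theta_1,\;E_1],\quad U_2=[P_2^\dagger+\eta E_2\Theta_2,\;\eta E_2],\quad U_3=[P_3^\dagger,\;E_3].$$

For every $\eta$, the observations are equivalent to $\mathcal G_{ooh}$ together with

$$\mathcal M'=\mathcal M\bullet_1\begin{bmatrix}\mathrm{Id}&0\\\Theta_1&\mathrm{Id}\end{bmatrix}\bullet_2\begin{bmatrix}\mathrm{Id}&0\\\Theta_2&\mathrm{Id}\end{bmatrix}.$$

Multiplying the three modes by $E_1^{\mathsf T}$, $P_2^\dagger P_2$ and $E_3^{\mathsf T}$ does not increase norms. It maps $\mathcal Y$ to $(\mathcal G_{hoh}+\mathcal G_{ooh}\bullet_1\Theta_1)\bullet_2P_2^\dagger$. The error of any estimator, averaged over the prior, is therefore at least

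$$(K-K_M)\|P_2^\dagger\|_F^2\,(I-I_H+e_\tau),\qquad e_\tau=\mathbb E\big\|\Theta_1-\mathbb E[\Theta_1\mid\mathcal M']\big\|_F^2 .$$

As $\eta\to0$, the prior average of mmse tends to $(K-K_M)\|P_2^\dagger\|_F^2(I-I_H)$. Thus, for every $\tau$,

$$\operatorname{ratio}(\widetilde{\mathcal Y})\ge1+e_\tau/(I-I_H). \tag{12}$$

Revealing $\Theta_2$ can only decrease $e_\tau$. Each row of $\Theta_1$ is then the coefficient vector of a linear regression with unit noise and a standard Gaussian $JK_M\times I_H$ design $\Gamma$. The usual Bayesian computation (see, e.g., [15]) and Jensen's inequality give

$$\frac{e_\tau}{I-I_H}\ge\mathbb E\operatorname{tr}(\Gamma^{\mathsf T}\Gamma+\tau^{-2}\mathrm{Id})^{-1}\ge\frac{I_H}{JK_M+\tau^{-2}} .$$

Letting $\tau\to\infty$ and exchanging the spatial modes proves (11).

Now let $K_M=1$ and $I_H=J_H$. Then $\mathcal M$ is a matrix $G$ whose block $G_{oo}$ is square. Observing $\mathcal M'$ amounts to observing

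$$G_{oo},\quad G_{ho}+\Theta_1G_{oo},\quad G_{oh}+G_{oo}\Theta_2^{\mathsf T},\quad G_{hh}-G_{ho}G_{oo}^{-1}G_{oh}.$$

Consider the involution that changes the signs of $G_{ho}$ and $G_{oh}$, and replaces $\Theta=(\Theta_1,\Theta_2)$ by

$$\Theta_1'=\Theta_1+2G_{ho}G_{oo}^{-1},\qquad\Theta_2'=\Theta_2+2(G_{oo}^{-1}G_{oh})^{\mathsf T}.$$

It preserves the four observed matrices. It also preserves the product of the Gaussian measure of $G$ and the Lebesgue measure of $\Theta$.

For any matrix, the squared distances to $\Theta_1$ and $\Theta_1'$ add up to at least $2\|G_{ho}G_{oo}^{-1}\|_F^2$. With $\pi_\tau$ the prior density, this yields

$$e_\tau\ge\mathbb E_G\Big[\|G_{ho}G_{oo}^{-1}\|_F^2\int\min\{\pi_\tau(\Theta),\pi_\tau(\Theta')\}\,d\Theta\Big].$$

For fixed $G$, the integral tends to one as $\tau\to\infty$. By Fatou's lemma, $\liminf e_\tau\ge(I-I_H)\,\mathbb E\|G_{oo}^{-1}\|_F^2$. This is infinite, because the squared norm of each row of $G_{oo}^{-1}$ has the law $1/\chi_1^2$. The claim follows from (12). □

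Taking $\delta=1/d$ in Theorem 3.2 gives the result announced in the introduction.

**Corollary 3.5.** *Fix $d\ge2$. Let $I=J\ge I_0(d)$, $I_H=J_H=I/d$ and $3\le K_M\le\sqrt I$. In the noiseless model with a standard Gaussian core,*

$$1+\frac1{dK_M}\le\inf_{\widetilde{\mathcal Y}}\operatorname{ratio}(\widetilde{\mathcal Y})\le\operatorname{ratio}(\widehat{\mathcal Y})\le1+\frac{C(d)}{K_M}.$$

*As $K_M\to\infty$, both middle terms equal $1+(1+o(1))/(dK_M)$.*

**Remark 3.6.** In the setting of the corollary, Algorithm 1 has mean squared error $O(\eta^4)$ on the scenes of Proposition 2.1. Every estimator with values in $\mathbb T$ has error at least of order $\eta^2$. On these scenes, the reconstruction signal-to-noise ratio in decibels is therefore asymptotically at least doubled.

## 4. ACCURACY OF THE LIFTING MATRICES

This section proves Proposition 3.3. We assume (A) and take $n$ large. We use two standard bounds for a standard Gaussian $m\times q$ matrix $\Gamma$ with $q\le m$ [16, Section 10]:

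$$\mathbb P(\|\Gamma\|>2\sqrt m+u)\le e^{-u^2/2},\qquad \mathbb P(\sigma_q(\Gamma)\le u\sqrt m)\le(6u)^{m/2}. \tag{13}$$

The second bound requires $q\le m/2$ and $m\ge8$.

### 4.1. Eigenvalues of the estimated factors

The error bounds of [13, 14] require the number of slices to exceed an unspecified constant, multiplied by dimension-dependent factors in [13]. We need a weaker bound that holds from three slices on, and we prove it directly. The proof adapts the classical method of square-root likelihood ratios [17].

Let

$$\psi(x)=\log\cosh\frac x2=\sum_{j\ge1\text{ odd}}\log\Big(1+\frac{x^2}{\pi^2j^2}\Big)=\int_0^\infty\frac{1-\cos\omega x}{\omega\sinh\pi\omega}\,d\omega .$$

This function is convex, and $|x|/2-1\le\psi(x)\le x^2/8$. The series gives $k\psi(x/\sqrt k)\ge\psi(x)$, and the integral gives $\psi(x+y)\le2\psi(x)+2\psi(y)$.

For independent random variables $\xi,\zeta$ with independent copies $\xi',\zeta'$, the integral also gives the energy inequality (cf. [18])

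$$2\,\mathbb E\psi(\xi+\zeta)\ge\mathbb E\psi(\xi-\xi')+\mathbb E\psi(\zeta-\zeta'). \tag{14}$$

Indeed, their characteristic functions satisfy $2\operatorname{Re}(\chi_\xi\chi_\zeta)\le|\chi_\xi|^2+|\chi_\zeta|^2$.

Put $(n_1,n_2,n_3)=(R_1,R_2,k)$, $N=n_1n_2n_3$, and

$$\varphi(S)=\sum_{a=1}^3\frac1{n_a}\operatorname{tr}\psi(\log S_a).$$

**Lemma 4.1.** *Almost surely, $f_{\mathcal M}$ has a unique minimizer $\widehat S$, and $\widehat\varphi=\varphi(\widehat S)$ satisfies $\mathbb E\exp(cn^2k\widehat\varphi)\le\exp(Cn^2)$. In particular, $k\widehat\varphi$ and $e^{\widehat\varphi}$ are tame, and $\mathbb P(\widehat\varphi>C/k)\le e^{-n^2}$.*

*Proof.* Write $f=f_{\mathcal M}$, $g=\operatorname{vec}\{\mathcal M\}$ and $\ell(S)=\exp((\|g\|^2-f(S))/4)$.

*Step 1: an integrated bound.* Fix $S$. Let $\xi_1,\xi_2,\xi_3$ be independent, with $\xi_a$ uniform on the logarithms of the eigenvalues of $S_a$. These variables are centred. A Gaussian integral gives

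$$\mathbb E\,\ell(S)=e^{-N\theta/2},\qquad\theta=\mathbb E\psi(\xi_1+\xi_2+\xi_3).$$

Put $D_a=\mathbb E\psi(\xi_a-\xi_a')$. Jensen's inequality and (14) give

$$\varphi(S)\le3\theta,\qquad D_1+D_2\le2\theta,\qquad D_3\le2\theta. \tag{15}$$

Let $\mu$ be the product of the three measures on determinant-one positive definite matrices that are invariant under determinant-one congruences. Write $S_a=O\operatorname{diag}(e^{x})O^{\mathsf T}$ with $\sum_ix_i=0$. The $a$th measure is then

$$\prod_{i<j}2\sinh(|x_i-x_j|/2)\;dx_1\cdots dx_{n_a-1}\,dO .$$

Since $|u|\le2\sinh(|u|/2)\le|u|e^{\psi(u)}$, its density lies between $\operatorname{Van}(x)=\prod_{i<j}|x_i-x_j|$ and $\operatorname{Van}(x)e^{n_a^2D_a/2}$.

By (15), $\sum_an_a^2D_a/2\le(n^2+k^2)\theta$. By (A), $N\ge(2+\delta)n^2$ and $k^2\le n/\delta^2$. So $N/2-n^2-k^2\ge6c_0N$ for some $c_0=c_0(\delta)\in(0,1)$. Consequently,

$$\int e^{c_0N\varphi(S)}\,\mathbb E\ell(S)\,d\mu(S)\le\prod_{a=1}^3\int\exp\Big(-\frac{c_0N}{n_a}\sum_i\psi(x_i)\Big)\operatorname{Van}(x)\,dx .$$

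Substitute $x=y/\sqrt k$, and use $N/n_a\ge\delta kn_a$ and $\operatorname{Van}(y)\le\prod_i(1+|y_i|)^{n_a}$. The function $(1+|u|)e^{-c_0\delta\psi(u)}$ is bounded and integrable. Hence the $a$th factor is at most $k^{-m_a/2}e^{Cn_a^2}$, where $m_a=n_a(n_a+1)/2-1$.

Let $\mathbb B$ be the set of triples whose log-eigenvalues all lie in $[-k^{-1/2},k^{-1/2}]$. To bound its measure from below, restrict $y_i$, for $i<n_a$, to lie within $1/(4n_a^2)$ of $(2i-n_a-1)/(2n_a)$. Then all $|y_i|\le1$ and $|y_i-y_j|\ge|i-j|/(2n_a)$. Since

$$\prod_{i<j}\frac{j-i}{n_a}\ge\big(n_a!/n_a^{n_a}\big)^{n_a}\ge e^{-n_a^2},$$

we obtain $\mu(\mathbb B)\ge\prod_ak^{-m_a/2}e^{-Cn_a^2}$. Therefore

$$\mathbb E\,\Upsilon\le e^{Cn^2},\qquad\Upsilon=\frac1{\mu(\mathbb B)}\int e^{c_0N\varphi(S)}\ell(S)\,d\mu(S). \tag{16}$$

*Step 2: a pointwise bound.* Fix $g$ and any $S$ with $f(S)\le\|g\|^2$. Draw $T$ from $\mu$ conditioned on $\mathbb B$, and put $S_a'=S_a^{1/2}T_aS_a^{1/2}$.

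By rotation invariance, the mean of $T_a^{-1}$ is a multiple of the identity. The multiple is at most $1+1/k$, because $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\operatorname{tr}\log T_a=0$. So the mean of $f(S')$ is at most $(1+7/k)\|g\|^2$.

The ordered log-eigenvalues of $S_a'$ and $S_a$ differ by at most $k^{-1/2}$, so $\varphi(S')\ge\varphi(S)/2-1/k$. The invariance of $\mu$ and Jensen's inequality now give

$$\Upsilon\ge\exp\big(c_0N\varphi(S)/2-N/k-2\|g\|^2/k\big). \tag{17}$$

*Step 3: conclusion.* By (16), $\Upsilon$ is almost surely finite. By (17), the nonempty closed set $\{f\le\|g\|^2\}$ is then compact, and a minimizer exists.

Any two triples lie on a curve $t\mapsto(S_a^{1/2}e^{tV_a}S_a^{1/2})_a$ with symmetric traceless $V_a$. Along it, $f$ is a nonnegative combination of exponentials of $t$, so it is strictly convex or constant. Two distinct minimizers would make $f$ constant on an unbounded curve, contradicting compactness.

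Finally, apply (17) to $\widehat S$, take the power $1/8$, and use the Cauchy–Schwarz inequality. The moment bound follows from (16), from $\mathbb Ee^{\|g\|^2/(2k)}\le e^{N/k}$, and from $\delta n^2\le N/k\le n^2$. □

### 4.2. Spatial and spectral liftings

Lemma 4.1 allows a few eigenvalues to be extremely large or small. We show that they do no harm, because their eigenvectors are in general position.

By uniqueness, rotating mode $a$ of $\mathcal M$ conjugates $\widehat S_a$. We may thus write $\widehat S_a=O\operatorname{diag}(\lambda)O^{\mathsf T}$, where $O$ is Haar distributed and independent of $\lambda$. Put $q=\lfloor\delta^2n/8\rfloor$, so that $r_a\ge8q$ and $R_a-r_a\ge8q$ for $a=1,2$.

**Lemma 4.2.** *For $a=1,2$, there is a tame $\kappa_a\ge1$ such that $\|\Pi_a\|\le\kappa_a$, $\|A_a^{-1}\|\le\kappa_a$, and $A_a$ has at most $q$ eigenvalues above $\kappa_a$. Moreover, $k\rho_a$ is tame.*

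*Proof.* We drop the index $a$. Let $\mathbb V$ be spanned by the $q$ eigenvectors of $\widehat S$ with the largest $|\log\lambda_i|$. All other eigenvalues lie in $[e^{-t},e^t]$, where $t=C(1+\widehat\varphi)$.

Let $\varsigma$ be the minimum of $\min(\|u_o\|,\|u_h\|)$ over unit vectors $u\in\mathbb V$. The subspace $\mathbb V$ has the law of the range of a standard Gaussian $R\times q$ matrix $\Gamma$. For that range, $\varsigma\ge\min(\sigma_q(\Gamma_o),\sigma_q(\Gamma_h))/\|\Gamma\|$. By (13), $1/\varsigma$ is tame, and so is $\kappa=3e^t/\varsigma^2$.

Let $v\in\mathbb R^r$ be a unit vector. The projection of $(v,0)$ onto $\mathbb V$ has squared norm at most $1-\varsigma^2$. Hence $v^{\mathsf T}Av\ge e^{-t}\varsigma^2$, which bounds $\|A^{-1}\|$. By interlacing, $A$ has at most $q$ eigenvalues above $e^t$.

The vector $z=(v,Bv)$ satisfies $z^{\mathsf T}\widehat S^{-1}z=v^{\mathsf T}A^{-1}v\le e^t/\varsigma^2$. Split $z=z'+z''$ with $z'\perp\mathbb V$ and $z''\in\mathbb V$. Then

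$$\|z'\|\le e^t/\varsigma,\qquad\varsigma\|z''\|\le\|z''_o\|\le1+\|z'\|.$$

Thus $\|z\|\le\kappa$, which bounds $\|\Pi\|$.

Now let $S'$ be a positive definite matrix obtained by changing $j$ eigenvalues of $\beta\widehat S$, for some $\beta>0$. Put $B'=S'_{ho}(S'_{oo})^{-1}$. The identity

$$\beta(B-B')A=[-B',\;\mathrm{Id}]\,(\beta\widehat S-S')\begin{bmatrix}\mathrm{Id}\\0\end{bmatrix}$$

shows that $B-B'$ has rank at most $j$. Therefore

$$\|B\|_F\le\|B'\|_F+\sqrt j\,(\kappa+\|B'\|). \tag{18}$$

Take $\beta=1$ and replace the eigenvalues outside $[1/2,2]$ by one. Then $j$ and $\|S'-\mathrm{Id}\|_F^2$ are at most $Cn\widehat\varphi$. Also $\|B'\|\le4$ and $\|B'\|_F\le2\|S'-\mathrm{Id}\|_F$. So $k\rho\le C\kappa^2k\widehat\varphi$, which is tame. □

**Lemma 4.3.** *The variable $n\|\Psi\|$ is tame.*

*Proof.* We have $\|\Psi\|^2\le\|\Omega\|/\lambda_{\min}(X^{\mathsf T}\Omega X)$ and $\|\Omega\|\le\kappa_1\kappa_2$. By Lemma 4.2, $A_a^{-1}\succeq\kappa_a^{-1}F_a$ for orthogonal projectors $F_a$ of corank at most $q$.

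For a unit vector $w\in\mathbb R^k$, let $X_w$ be $Xw$ reshaped as an $r_1\times r_2$ matrix. It is standard Gaussian. Since $X_w-F_1X_wF_2$ has rank at most $2q$, the Eckart–Young theorem gives

$$\kappa_1\kappa_2\,w^{\mathsf T}X^{\mathsf T}\Omega Xw\ge\|F_1X_wF_2\|_F^2\ge q\,\sigma_{3q}(X_w)^2 .$$

It remains to show that $1/\omega$ is tame, where $\omega=\min_w\sigma_{3q}(X_w)/\sqrt n$.

The variable $\omega'=\max_w\|X_w\|/\sqrt n$ is tame, by (13) and a $1/2$-net of at most $5^k$ points. For $0<u<1$, take a $u^2$-net of the sphere, and apply (13) to an $8q\times3q$ submatrix at each of its points. This gives

$$\mathbb P(\omega\le u)\le(3/u^2)^k(Cu)^{4q}+\mathbb P(\omega'>1/u).$$

Since $k\le q$, the first term is at most $(C'u)^{2q}$, with $C'$ depending only on $\delta$. The second is at most $C(\delta,s)u^s$ for each fixed $s$ and large $n$. The claim follows. □

### 4.3. The sharp constant

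Only (8) remains. By symmetry it suffices to treat $\rho_1$. We work along an arbitrary sequence of formats satisfying (A) with $k\to\infty$, which gives the uniformity. Note that $n\to\infty$ as well.

Let $G_1,\dots,G_k$ be the slices of $\mathcal M$. For symmetric matrices $V$ and $W$ of sizes $R_2$ and $k$, set

$$T(V,W)=\frac1{R_2k}\sum_{l,l'}W_{ll'}G_lVG_{l'}^{\mathsf T},\qquad T_0(V,W)=T(V,W)-\frac{\operatorname{tr}V\operatorname{tr}W}{R_2k}\,\mathrm{Id}.$$

The next lemma uses Pisier's trace argument, which is presented in [13, Appendix A].

**Lemma 4.4.** *With probability tending to one, $\|T_0(V,W)\|_F\le C\|V\|_F\|W\|_F/k$ for all such $V$ and $W$.*

*Proof.* Fix $W$ with $\|W\|_F=1$. By rotation invariance, take $W=\operatorname{diag}(w)$. The map $V\mapsto R_2k\,T_0(V,W)$ has the matrix $\sum_lw_l(G_l\boxtimes G_l-\mathbb E\,G_l\boxtimes G_l)$.

Symmetrize with independent copies $G_l'$, and rotate each pair $(G_l,G_l')$ by $\pi/4$. The $L^s$ norm of the spectral norm of this matrix is then at most twice that of $\sum_l|w_l|\,G_l\boxtimes G_l'$.

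Take $s=2n$, let $\|\cdot\|_s$ be the Schatten norm, and put $m_s=\mathbb E\|G_1\|_s^s$. By the Wick formula and Hölder's inequality, each number $m(l_1,\dots,l_s)=\mathbb E\operatorname{tr}(G_{l_1}G_{l_2}^{\mathsf T}\cdots G_{l_s}^{\mathsf T})$ lies in $[0,m_s]$. Hence

$$\mathbb E\Big\|\sum_l|w_l|G_l\boxtimes G_l'\Big\|_s^s=\sum_{l_1,\dots,l_s}|w_{l_1}\cdots w_{l_s}|\,m(l_1,\dots,l_s)^2\le m_s\,\mathbb E\Big\|\sum_l|w_l|G_l\Big\|_s^s=m_s^2 .$$

By (13), $m_s^2\le(Cn)^s$. Markov's inequality and a union bound over a $1/2$-net of the unit matrices $W$, of size at most $5^{k^2}\le e^{Cn}$, complete the proof. □

*Proof of (8).* Let $\Delta=T_0(\mathrm{Id},\mathrm{Id})$. It is the error of a sample covariance matrix built from $R_2k$ standard Gaussian vectors in $\mathbb R^{R_1}$. By standard Wishart estimates, with probability tending to one,

$$\|\Delta\|\le C/\sqrt k,\qquad\|\Delta\|_F^2\le(1+o(1))R_1^2/(R_2k).$$

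We work on the event where these bounds, Lemma 4.4 and $\widehat\varphi\le C/k$ all hold.

*Step 1: linearization.* Let $(\lambda_i,u_i)$ and $(\nu_j,v_j)$ be the eigenpairs of $\widehat S_1$ and $\widehat S_2$. Define

$$\mathbb J=\{j:\nu_j<k^{-1/4}\},\qquad V=\sum_{j\notin\mathbb J}\nu_j^{-1}v_jv_j^{\mathsf T},\qquad W=\widehat S_3^{-1}.$$

The bound $\widehat\varphi\le C/k$ gives

$$|\mathbb J|\le\frac{Cn}{k\log k},\qquad\|V-\mathrm{Id}\|_F^2\le\frac{Cn}{\sqrt k},\qquad\|W-\mathrm{Id}\|_F\le C .$$

By bilinearity, $T(V,W)=\alpha\,\mathrm{Id}+\Delta+\Xi$, where $\alpha=1+o(1)$ and $\Xi=T_0(V-\mathrm{Id},W)+T_0(\mathrm{Id},W-\mathrm{Id})$. Lemma 4.4 gives $\|\Xi\|_F^2\le Cnk^{-3/2}$.

*Step 2: the spectrum of $\widehat S_1$.* Let $\mathcal Z=[\![\mathcal M;\widehat S_1^{-1/2},\widehat S_2^{-1/2},\widehat S_3^{-1/2}]\!]$, written in the bases $(u_i)$ and $(v_j)$. Since $\widehat S$ is a stationary point of $f_{\mathcal M}$, each $Z^{(a)\mathsf T}Z^{(a)}$ is a multiple of the identity. The array

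$$p_{ij}=R_1\sum_l\mathcal Z_{ijl}^2\big/\|\mathcal Z\|_F^2$$

therefore has row sums $1$ and column sums $R_1/R_2$. The numbers $p_i=\sum_{j\in\mathbb J}p_{ij}$ lie in $[0,1]$, and their sum is at most $Cn/(k\log k)$.

By the definition of $T$, we have $u_i^{\mathsf T}T(V,W)u_i=\lambda_i(1-p_i)\|\mathcal Z\|_F^2/N$. Put $\beta=\|\mathcal Z\|_F^2/(N\alpha)$. With diagonal entries taken in the basis $(u_i)$, we get

$$(1-p_i)(\beta\lambda_i-1)=p_i+(\Delta_{ii}+\Xi_{ii})/\alpha .$$

Here $\sum_i(p_i^2+\Xi_{ii}^2)\le Cn/(k\log k)$. Call $i$ exceptional if $p_i+|\Xi_{ii}|>(\log k)^{-1/4}$. There are $o(n/k)$ exceptional indices.

It follows that, for some deterministic $\eta\to0$, the following event $\mathbb F$ has probability tending to one. There exist $\beta>0$ and a set of at most $\eta n/k$ indices, outside which

$$\max_i|\beta\lambda_i-1|\le\eta,\qquad\sum_i(\beta\lambda_i-1)^2\le(1+\eta)\frac{R_1^2}{R_2k}.$$

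*Step 3: averaging over the eigenvectors.* The event $\mathbb F$ depends only on the spectrum $\lambda$. On $\mathbb F$, choose $\beta$ and the excluded indices as functions of $\lambda$. Let $S'$ be $\beta\widehat S_1$ with the excluded eigenvalues replaced by one.

Given $\lambda$, the eigenvectors are Haar distributed, so all off-diagonal entries of $S'$ have the same second moment. Thus

$$\mathbb E\big[\|S'_{ho}\|_F^2\mid\lambda\big]\le\frac{r_1(R_1-r_1)}{R_1(R_1-1)}\|S'-\mathrm{Id}\|_F^2\le(1+o(1))\frac{r_1(R_1-r_1)}{R_2k}.$$

We also have $\|B'\|_F\le\|S'_{ho}\|_F/(1-\eta)$ and $\|B'\|\le\eta/(1-\eta)$. By (18),

$$\big(\mathbb E[\rho_1\mathbf 1_{\mathbb F}]\big)^{1/2}\le(1+o(1))\Big(\frac{r_1}{R_2k}\Big)^{1/2}+C\Big(\frac\eta k\Big)^{1/2}.$$

Since $k\rho_1$ is tame, the complement of $\mathbb F$ contributes $o(1/k)$ to $\mathbb E\rho_1$. As $r_1/R_2\ge\delta^2$, this proves (8) and completes the proof of Proposition 3.3. □

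## 5. CONCLUSION

In the noiseless Tucker model with a Gaussian core, fusion does not need small ranks. For large square images with a fixed ratio $d\ge2$ and $3\le K_M\le\sqrt I$, an algorithm without tuning parameters stays within a bounded factor of the oracle that knows the factors. Its worst-case excess error is asymptotically the smallest possible, namely $1/(dK_M)$. Truncation to recoverable ranks admits no such guarantee, and neither does any pansharpening method on square images.

This efficiency result concerns the information lost by the sensors. It does not address the Cramér–Rao bound under additive noise. We have not treated sensor noise, non-Gaussian cores or the case of two bands. The constants $C$ and $n_0$ were not optimized, and the algorithm has not been evaluated on real data.
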